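# Solving Dec-POMDPs Under Hierarchical Information Sharing Costs One Exponential per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical information sharing, whose two-agent case is one-sided sharing, gives decentralized partially observable Markov decision processes (Dec-POMDPs) concise sufficient statistics and fast backups. Whether it makes planning itself easier has remained unclear. This paper determines the cost of planning in this model. For fixed numbers of agents $n$, hidden states $d$ and steps, we give a polynomial-time approximation scheme. Its exponent is a tower of $n-2$ exponentials with $\epsilon^{-(d-1)/2}$ at the top, up to a logarithmic factor, and its controllers are one exponential larger. We prove that the height of the tower and the power of $\epsilon$ are both optimal: unconditionally for controller size, and under the Exponential Time Hypothesis for running time. When the horizon is part of the input and $d\ge2$ is fixed, approximate planning is polynomial for one agent, PSPACE-complete for two, and NEXP-complete for three. Exact planning is NEXP-complete already for two agents and two hidden states.

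## 1. Introduction

Dec-POMDPs are the standard model of a team whose members act on different information. Finite-horizon planning is NEXP-complete for two agents (Bernstein et al., 2002) and remains so for approximations (Rabinovich et al., 2003). If the agents pool their observations, the problem becomes a POMDP and is PSPACE-complete (Papadimitriou & Tsitsiklis, 1987). Much research looks for sharing patterns between these extremes that a central planner can exploit (Nayyar et al., 2013).

A prominent candidate is the hierarchy, in which every agent sees what its subordinate sees. With two agents, one of whom observes the state, planning reduces to a POMDP (Hadfield-Menell et al., 2016; Malik et al., 2018). Xie et al. (2020) removed the requirement that anyone observe the state. They showed that a distribution over the informed agent's beliefs is a sufficient statistic, gave a polynomial-time point-based backup, and found their benchmarks much easier with one-sided sharing than without. Peralez et al. (2024) extended the approach to $n$ agents, using nested beliefs. Dave et al. (2021) derived a related two-agent dynamic program and an approximation of it with bounded loss. Quasi-polynomial algorithms exist for several sharing patterns under observability and further structural assumptions (Liu & Zhang, 2023; Liu et al., 2026).

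To our knowledge, none of this work places hierarchical planning more precisely than between PSPACE and NEXP, or identifies the price of a given accuracy. Towers of exponentials are known for sure winning in hierarchical games of unbounded duration (Peterson & Reif, 1979; Pnueli & Rosner, 1990). Those bounds depend on long plays and growing state spaces.

This paper shows that each level of the hierarchy costs exactly one exponential, even with two hidden states and three time steps. Theorem 1 gives an approximation scheme for any fixed number of agents, with no assumption on the dynamics or the sensors. No such scheme exists without sharing unless P = NP, so hierarchy provably helps. Theorem 2 gives matching lower bounds. Theorem 3 classifies the problem when the horizon is part of the input. In particular, the exact problem of Xie et al. (2020) is as hard as general Dec-POMDPs, even with two hidden states.

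## 2. Solving Hierarchical Dec-POMDPs

We first define the model and the resources we measure. We then explain what existing reformulations leave open.

### 2.1. Multi-agent Formulation

**Definition 1.** *An $n$-agent Dec-POMDP is a tuple $M\doteq\langle X,U,Z,r,p,b_0,\ell\rangle$. The set $X$ contains $d$ hidden states. The sets $U$ and $Z$ contain the joint actions $u=(u^1,\dots,u^n)$ and joint observations $z=(z^1,\dots,z^n)$. Taking $u$ in state $x$ earns $r(x,u)$, and leads to state $y$ and observation $z$ with probability $p^{u,z}_{x,y}$. The initial state has law $b_0\in\triangle(X)$, and $\ell$ is the horizon.*

**Assumption 1.** *Information is hierarchical: for each $i<n$, $z^{i+1}$ is a fixed function of $z^i$. We identify $z$ with $z^1$.*

**Assumption 2.** *Rewards lie in $[0,1]$, all numbers are listed explicitly as binary rationals, and $\ell$ is written in unary. The length of this description is $|M|$. The number of agents is a constant.*

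A *model* is a Dec-POMDP satisfying both assumptions. Agent 1 is the best informed, and agent $n$ is the *last agent*. A policy of agent $i$ maps sequences $z^i_{1:\tau}$ to actions. A joint policy $\pi$ has value $v(\pi)\doteq E\sum_{\tau=0}^{\ell-1}r(x_\tau,u_\tau)$, and $v^*$ is the largest value. Randomization does not increase $v^*$.

Xie et al. (2020) and Peralez et al. (2024) also include the subordinates' actions in each observation. The two conventions are equivalent. Under a deterministic joint policy an agent can recompute those actions, and appending them enlarges $M$ only polynomially.

### 2.2. Measures of Cost

Throughout, $1/\epsilon$ is an integer and is at least 2.

**Definition 2.** *Given $M$ and a rational $V$, the problem* EXACT *asks whether $v^*\ge V$. Given also $1/\epsilon$ in unary, the promise problem* APPROX *asks to distinguish $v^*\ge V$ from $v^*<V-\epsilon$.*

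**Definition 3.** *A controller for an agent has one layer of nodes per time step and one initial node. Each node specifies an action and, for each observation, a node of the next layer. Its width is the size of its largest layer.*

We write $[K]\doteq\{1,\dots,K\}$. We let $\exp_0(t)\doteq t$ and $\exp_{j+1}(t)\doteq2^{\exp_j(t)}$, and denote the inverse of $\exp_j$ by $\log^{(j)}$.

### 2.3. Limitations of Single-agent Reformulations

A central planner can track agent 1's belief about the state, agent 2's belief about that belief, and so on. Because information is nested within a time step, the planner can optimize one step against a fixed continuation by backward induction over the agents (Peralez et al., 2024). For $\ell\le2$, enumerating the first joint action then solves the problem in polynomial time.

Across time steps, however, information is not nested. Tomorrow agent 2 may know something that agent 1 does not know today, while still lacking some of what agent 1 knows today. Fast backups therefore do not bound the cost of the whole plan. This leads to our question: *how much time and memory does near-optimal planning require in a hierarchy of $n$ agents?*

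## 3. From Nested Beliefs to Finite Tables

Let $n\ge2$. Our algorithm works with value vectors, or $\alpha$-vectors. Apart from rounding, it approximates only the choices of agent 1. The choices of the other agents are merged when they produce identical arrays of numbers.

### 3.1. Sparsity of Value Functions

Set
$$\eta\doteq\frac{\epsilon}{3\ell},\qquad m\doteq\big\lceil(d+1)\ell\sqrt{d/\epsilon}\,\big\rceil,\qquad K_1\doteq(d+1)(m+1)^{d-1}.$$
The next lemma is a form of the polytope approximation theorem of Dudley (1974) and Bronshtein & Ivanov (1975).

**Lemma 1** (Proof in App. A.1)**.** *Every finite nonempty set $\beta\subset[0,\ell]^X$ has a subset $\beta'$ of at most $K_1$ vectors such that, for all $b\in\triangle(X)$,*
$$\max_{\alpha\in\beta'}\langle b,\alpha\rangle\ge\max_{\alpha\in\beta}\langle b,\alpha\rangle-\eta.$$

### 3.2. Sufficiency of Tables

Let $\mathbb G$ be the set of the $g\doteq3\ell^2/\epsilon+1$ multiples of $\eta$ in $[0,\ell]$. Define
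$$K_{i+1}\doteq g^{\,dK_1\cdots K_i},\qquad I\doteq[K_1]\times\dots\times[K_{n-1}],\qquad Q\doteq|I|.$$

**Definition 4.** *A table is a map $\Gamma\colon I\to\mathbb G^X$. There are $K_n$ tables.*

The current table will be known to the whole team. Coordinate $k^i$ of the current index $k\in I$ will be known to agents $1,\dots,i$. For $n=2$, a table is a list of $\alpha$-vectors, so a set of tables is a bounded version of the family-of-sets representation of Xie et al. (2020).

**Definition 5.** *A prescription specifies, for all $k\in I$ and $z\in Z$:*

- *a joint action $u(k)$, whose $i$th component depends only on $k^{i:n-1}$ (the last component is constant);*
- *a successor index $\sigma(k,z)\in I$, whose $i$th component depends only on $(k^{i:n-1},z^i)$;*
- *a successor table $\Gamma_z$, which depends only on $z^n$.*

*With $\lfloor\cdot\rfloor_a$ denoting rounding down to a multiple of $a$, its backup is*
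$$\Gamma(k)(x)\doteq\Big\lfloor r(x,u(k))+\sum_z\Big\lfloor\sum_yp^{u(k),z}_{x,y}\,\Gamma_z(\sigma(k,z))(y)\Big\rfloor_{\eta/|Z|}\Big\rfloor_\eta.\tag{1}$$

**Algorithm 1: Table iteration.**

1. Let $\Lambda_\ell$ contain only the zero table.
2. For $\tau=\ell-1,\dots,0$, let $\Lambda_\tau$ be the set of backups of all prescriptions with successor tables in $\Lambda_{\tau+1}$. Store one prescription for each table obtained.
3. Return $L\doteq\max\{\langle b_0,\Gamma(k)\rangle:\Gamma\in\Lambda_0,\ k\in I\}$.

By induction, entries of $\Lambda_\tau$ lie in $[0,\ell-\tau]$, so these backups are tables. The next two lemmas show that the team can achieve $L$ and cannot do much better.

**Lemma 2** (Proof in App. A.2)**.** *The stored prescriptions define controllers of width at most $QK_n$ whose joint value is at least $L$.*

**Lemma 3** (Proof in App. A.2)**.** *$L\ge v^*-\epsilon$.*

The number of prescriptions is exponential in $|Z|$. We avoid listing them by processing one observation at a time, in the spirit of incremental pruning (Cassandra et al., 1997).

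**Lemma 4** (Proof in App. A.3)**.** *Algorithm 1 can be run in time $(|M|Q/\epsilon)^{O(dQ)}$. The number $L$ can also be computed in space polynomial in $|M|$, $Q$ and $1/\epsilon$.*

**Theorem 1** (Proof in App. A.3)**.** *Fix $n\ge2$, $d\ge2$ and $\ell$, and let $E_\epsilon\doteq\epsilon^{-(d-1)/2}\log(1/\epsilon)$. An $\epsilon$-optimal joint policy and a number in $[v^*-\epsilon,v^*]$ can be computed in time*
$$|M|^{\exp_{n-2}(O(E_\epsilon))}.$$
*The policy consists of controllers of width at most $\exp_{n-1}(O(E_\epsilon))$, whatever the numbers of actions and observations.*

The proofs use only that transition probabilities sum to at most one. Replacing $p$ by $\gamma p$ and truncating the horizon thus also gives a polynomial-time approximation scheme for infinite-horizon problems with fixed $n$, $d$ and discount $\gamma<1$.

Assumption 1 cannot be dropped. This follows from a gap version of the classical hardness of team decision problems (Tsitsiklis & Athans, 1985).

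**Remark 1** (Proof in App. A.4)**.** *Without Assumption 1,* APPROX *is NP-hard for $n=d=\ell=2$ and some constant $\epsilon$.*

## 4. Exploiting Beliefs as Storage

The lower bounds rest on one mechanism. A model with few states can keep the state of a much larger model in the belief of agent 1, and pay that agent to hand it back at the next step.

Payment uses a proper scoring rule (Brier, 1950). Such rules have been used to delegate computation (Azar & Micali, 2012) and to separate belief hierarchies (Dekel et al., 2006). In our setting the reports also drive the dynamics, so a false report changes all later scores. The construction must cancel this effect.

### 4.1. Trading States for Agents

**Definition 6.** *An $(N,d,\delta)$-code consists of $N$ pairs $(\phi_j,f_j)\in\triangle([d])\times[0,1]^d$ such that $\langle\phi_j,f_j\rangle-\langle\phi_j,f_k\rangle\ge\delta$ whenever $j\ne k$.*

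**Lemma 5** (Proof in App. B.1)**.** *For $N\ge2$, one can construct in time polynomial in $N$: (a) an $(N,d,\Omega(N^{-2/(d-1)}))$-code, for any fixed $d\ge2$; (b) an $(N,O(\log N),1/4)$-code.*

**Definition 7.** *A model is transparent if every observation of agent 1 identifies the state just entered, and there are states* start *and* end *such that $x_0=$* start *and $x_\ell=$* end *under every joint policy.*

**Definition 8.** *A model $M$ encodes a model $G$ with slope $\lambda>0$ and offset $c$ if three conditions hold:*

- *their last agents have the same actions and observations;*
- *$v^*(M)=c+\lambda v^*(G)$;*
- *for every joint policy $\pi'$ of $M$, some joint policy $\pi$ of $G$ with the same policy for the last agent satisfies $v(\pi')\le c+\lambda v(\pi)$.*

Encodings compose, and their slopes multiply. The constructions below preserve the horizon and compute the slope and offset along with the model.

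**Lemma 6** (Proof in App. B.2)**.** *From an $n$-agent model with $d$ states, one can construct in polynomial time a transparent $(n+1)$-agent model with at most $\ell d+2$ states that encodes it with slope 1.*

**Lemma 7** (Proof in App. B.2)**.** *Let $n\ge2$. From a transparent $n$-agent model with $N$ states and an $(N,d,\delta)$-code, one can construct in polynomial time an $n$-agent model with $d$ states that encodes it with slope $\delta/(3\ell)$.*

With code (b), the two lemmas replace the number of states by its logarithm, at the cost of one agent and a constant factor in accuracy. Code (a) then converts the remaining states into accuracy.

**Corollary 1** (Proof in App. B.2)**.** *Fix $n\ge2$, $d\ge2$ and $\ell$. For large $N$, every transparent two-agent model with $N$ states is encoded by an $n$-agent model with $d$ states, constructible in polynomial time, with slope*
$$\lambda=\Omega\big((\log^{(n-2)}N)^{-2/(d-1)}\big).$$

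### 4.2. Optimality of Table Iteration

We use the Exponential Time Hypothesis (ETH) in the following form: 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001).

**Theorem 2** (Proof in App. B.3)**.** *Fix $n\ge2$, $d\ge2$ and $\ell\ge3$, and consider models with these parameters.*

*(a) There is $c>0$ such that, for all small $\epsilon$, some model requires a controller of width at least*
$$\exp_{n-1}\big(c\,\epsilon^{-(d-1)/2}\big)$$
*for the last agent in every $\epsilon$-optimal joint policy.*

*(b) Under ETH, for every $0\le a<(d-1)/2$,* APPROX *cannot be solved in time $|M|^{O(\exp_{n-2}(\epsilon^{-a}))}$.*

Theorems 1 and 2 agree on the height of the tower and on the power of $\epsilon$. For example, with one-sided sharing and two hidden states, agent 2 needs $\epsilon^{-1/2}$ bits of memory in the worst case, up to a logarithmic factor. A third agent needs exponentially more bits. By Section 2.3, the horizon in part (b) cannot be lowered.

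## 5. Planning over Long Horizons

We now let the horizon be part of the input. The reductions pass through a game whose only memory is a running sum.

### 5.1. Equation Games

**Definition 9.** *An equation game has $T$ rounds and integer weights $w_0,\dots,w_T$ written in binary. Round $t$ produces a bit $y_t$. A fixed schedule says whether the bit is a fair coin, a move of agent 1 or a move of agent 2, and whether it is public. Moves of agent 2 are public. Agent 1 sees all bits, and agent 2 sees the public ones. The team wins if $\sum_{t=1}^Tw_ty_t=w_0$. We write $\omega$ for the best winning probability. The game is solo if agent 2 never moves.*

The next lemma adapts the consistency test of Fortnow et al. (1994). The test survives one-sided sharing because agent 1 must commit to its answers before learning which of them will be checked.

**Lemma 8** (Proof in App. C.1)**.** *Distinguishing $\omega=1$ from $\omega\le1/4$ is NEXP-hard for equation games and PSPACE-hard for solo ones.*

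The running sum takes exponentially many values, so a model cannot hold it in its state. One remedy is to hold a secret fingerprint of it, as space-bounded verifiers do (Condon, 1991).

**Lemma 9** (Proof in App. C.2)**.** *From an equation game, one can construct in polynomial time a two-agent model with binary actions, total reward in $\{0,1\}$, and $\omega\le v^*\le\omega+1/4$. A solo game needs only one agent.*

Another remedy is to hold the sum in the low-order digits of a belief over two states, with the round number in the high-order digits. Expected rewards are linear in the belief, but they can be chosen to telescope into a quadratic penalty.

**Lemma 10** (Proof in App. C.3)**.** *From an equation game, one can construct in polynomial time a two-agent model with two states and a rational $V$ such that $\omega=1$ implies $v^*>V$ and $\omega\le1/4$ implies $v^*<V$. A solo game needs only one agent.*

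### 5.2. The Classification

**Theorem 3** (Proof in App. C.4)**.** *When the horizon is part of the input, hierarchical planning has the complexity shown in Table 1. For $n\ge2$ and unrestricted $d$, it is NEXP-hard even to distinguish $v^*=1$ from $v^*\le1/2$ when the total reward is always 0 or 1.*

| Agents | APPROX, fixed $d\ge2$ | APPROX, unrestricted $d$ | EXACT, fixed $d\ge2$ or unrestricted |
|---|---|---|---|
| $n=1$ | in P | PSPACE-complete | PSPACE-complete |
| $n=2$ | PSPACE-complete | NEXP-complete | NEXP-complete |
| $n\ge3$ | NEXP-complete | NEXP-complete | NEXP-complete |

*Table 1.* Complexity under hierarchical sharing. The first row is included for comparison. Its polynomial entry and its entries for unrestricted $d$ follow from classical work (Papadimitriou & Tsitsiklis, 1987; Lovejoy, 1991; Condon, 1991; Shamir, 1992).

## 6. Discussion

Hierarchical sharing gives a provable advantage when the hidden state space is small and some loss is tolerated. At fixed horizon it yields an approximation scheme where general teams have none. For two agents it keeps approximate planning in PSPACE over long horizons. That guarantee is lost if one adds a third level, lets the state space grow, or asks for exact optimality, unless PSPACE = NEXP.

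These results are consistent with the fast backups of Xie et al. (2020) and Peralez et al. (2024), which concern a single step. They do limit what such backups can achieve. Unless EXP = NEXP, no exact algorithm can always finish after exponentially many backups of exponential cost. Moreover, by Theorem 2(a), no summary of an agent's history avoids the tower in the worst case.

Algorithm 1 is a theoretical bound, and we do not claim it is practical. The instances of Theorem 2 have large action and observation sets, as some growth of these sets is unavoidable at fixed horizon. Two questions remain open. One is whether the factor $\log(1/\epsilon)$ in Theorem 1 can be removed. The other is the complexity, for fixed $n$ and $d$, of achieving a constant error *per step* as the horizon grows.

## A. Proofs for Section 3

### A.1. Proof of Lemma 1

Let $C$ be the convex hull of $\beta$, and let $D\doteq(d+1)\ell\cdot\triangle(X)$. Consider the points of $D$ whose coordinates are multiples of $(d+1)\ell/m$. There are at most $(m+1)^{d-1}$ of them, and every point of $D$ is within Euclidean distance $\varrho\doteq\sqrt d\,(d+1)\ell/m$ of one.

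Project each of these grid points onto $C$. By Carathéodory's theorem, each projection is a convex combination of at most $d+1$ elements of $\beta$. Let $\beta'$ collect these elements, so that $|\beta'|\le K_1$.

Fix $b$, and let $\alpha\in\beta$ maximize $\langle b,\alpha\rangle$. Put $t\doteq(d+1)\ell-\|\alpha\|_1\ge\ell$. Then $a\doteq\alpha+tb$ lies in $D$. Let $a'$ be a grid point within distance $\varrho$ of $a$, let $\alpha'$ be its projection, and put $e\doteq\alpha-\alpha'$. The projection property gives $\langle a'-\alpha',e\rangle\le0$. Hence
$$t\langle b,e\rangle=\langle a-a',e\rangle+\langle a'-\alpha',e\rangle-\|e\|^2\le\varrho\|e\|-\|e\|^2\le\varrho^2/4.$$
So $\langle b,e\rangle\le\varrho^2/(4\ell)\le\epsilon/(4\ell)\le\eta$. Since $\alpha'$ is a convex combination of elements of $\beta'$, one of them does at least as well as $\alpha'$ at $b$. ∎

### A.2. Proofs of Lemmas 2 and 3

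**Lemma 2.** The nodes of agent $i$ at time $\tau$ are the pairs $(\Gamma,k^{i:n-1})$ with $\Gamma\in\Lambda_\tau$. Using the prescription stored for $\Gamma$, the agent plays $u^i(k)$ and moves to $(\Gamma_z,\sigma^{i:n-1}(k,z))$. By Definition 5 and Assumption 1, the action depends only on its node, and the move only on its node and $z^i$.

All agents start from a pair $(\Gamma,k)$ attaining $L$, so their nodes always come from a common pair. Equation (1) only rounds down. By backward induction, the expected remaining reward from state $x$ and pair $(\Gamma,k)$ is therefore at least $\Gamma(k)(x)$. ∎

**Lemma 3.** Let $q=(q^1,\dots,q^n)$ be a tuple of policy trees for steps $\tau,\dots,\ell-1$. Write $u$ for its root actions and $q_z$ for the tuple of subtrees reached on observation $z$. Its value vector satisfies
$$\alpha^q(x)=r(x,u)+\sum_{z,y}p^{u,z}_{x,y}\,\alpha^{q_z}(y),\tag{2}$$
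and is zero for $\tau=\ell$. We prove the following claim by backward induction on $\tau$.

*Claim.* One can assign to every $q$ a table $\Gamma[q]\in\Lambda_\tau$ depending only on $q^n$, and for $2\le i\le n-1$ an index $k^i[q]\in[K_i]$ depending only on $q^{i:n}$, so that for all $q$ and $b\in\triangle(X)$,
$$\max_{k^1}\big\langle b,\Gamma[q](k^1,k^2[q],\dots,k^{n-1}[q])\big\rangle\ge\langle b,\alpha^q\rangle-3\eta(\ell-\tau).\tag{3}$$

The claim is trivial at $\tau=\ell$, and at $\tau=0$ it gives the lemma. Assume it at $\tau+1$.

*Step 1: the choices of agent 1.* Fix $q^{2:n}$. This fixes the root actions $u^{2:n}$ and, for each $z$, the table $\Gamma[q_z]$ and the indices $k^i[q_z]$ with $i\ge2$. A *choice* $c$ consists of an action $u^1$ and a map $\sigma^1\colon Z\to[K_1]$. Inserting all these data into the right side of (1) gives a vector $\alpha(c,q^{2:n})\in\mathbb G^X$.

Given $q^1$ and $b$, let $u^1$ be the root action of $q^1$, and put $b_z(y)\doteq\sum_xb(x)p^{u,z}_{x,y}$. Whenever $b_z\ne0$, let $\sigma^1(z)$ attain the maximum in (3) for $q_z$ and $b_z/\|b_z\|_1$. The masses $\|b_z\|_1$ sum to at most one, and the roundings in (1) lose at most $2\eta$. By (2), this choice satisfies
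$$\langle b,\alpha(c,q^{2:n})\rangle\ge\langle b,\alpha^q\rangle-3\eta(\ell-\tau-1)-2\eta.$$

Apply Lemma 1 to the set of all vectors $\alpha(c,q^{2:n})$. It yields choices $c_j(q^{2:n})$ for $j\in[K_1]$, with repetitions if needed. Let $T^1[q^{2:n}]$ be the list of their vectors. Then, for all $q^1$ and $b$,
$$\max_j\langle b,T^1[q^{2:n}](j)\rangle\ge\langle b,\alpha^q\rangle-3\eta(\ell-\tau).\tag{4}$$

*Step 2: merging the other agents' policies.* For $i=2,\dots,n-1$ in turn, fix $q^{i+1:n}$ and let $q^i$ vary. The array $T^{i-1}[q^{i:n}]$ has $dK_1\cdots K_{i-1}$ entries in $\mathbb G$, so it takes at most $K_i$ values. Select trees $R^i(j,q^{i+1:n})$, for $j\in[K_i]$, that realize all these values. Define
$$T^i[q^{i+1:n}]\doteq\big(T^{i-1}[R^i(j,q^{i+1:n}),q^{i+1:n}]\big)_{j\in[K_i]}.$$
Let $k^i[q]$ be the first position of $T^{i-1}[q^{i:n}]$ in this list. It depends only on $q^{i:n}$.

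Set $\Gamma[q]\doteq T^{n-1}[q^n]$. Selecting positions $k^{n-1}[q],\dots,k^2[q]$ in this array returns exactly $T^1[q^{2:n}]$. Thus (4) gives (3).

*Step 3: the table is a backup.* Fix $q^n$. For $k\in I$, set $\bar q^n\doteq q^n$ and then $\bar q^i\doteq R^i(k^i,\bar q^{i+1:n})$ for $i=n-1,\dots,2$. Each $\bar q^i$ depends only on $k^{i:n-1}$, and by construction
$$\Gamma[q](k)=\alpha\big(c_{k^1}(\bar q^{2:n}),\bar q^{2:n}\big).$$
This is (1) with the following data:

- $u^1(k)$ and $\sigma^1(k,\cdot)$ are given by the choice $c_{k^1}(\bar q^{2:n})$;
- for $i\ge2$, $u^i(k)$ is the root action of $\bar q^i$;
- for $2\le i\le n-1$, $\sigma^i(k,z)\doteq k^i[\bar q_z]$;
- $\Gamma_z\doteq\Gamma[\bar q_z]$.

The index $k^i[\bar q_z]$ depends only on $\bar q^{i:n}$ and $z^{i:n}$. By Assumption 1, it depends only on $(k^{i:n-1},z^i)$. The table $\Gamma_z$ depends only on $z^n$, since $q^n$ is fixed. These data form a prescription, so $\Gamma[q]\in\Lambda_\tau$. ∎

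### A.3. Proofs of Lemma 4 and Theorem 1

**Lemma 4.** Sort $Z$ lexicographically by $(z^n,\dots,z^1)$. By Assumption 1, the observations sharing a value of $z^i$ form an interval. The conditions of Definition 5 on dependence on $z$ therefore need checking only between consecutive observations.

To compute $\Lambda_\tau$, enumerate the at most $|U|^Q$ admissible maps $u(\cdot)$. For each, build a graph with one layer per observation $z$. A vertex records three items:

- a table $\Gamma_z\in\Lambda_{\tau+1}$;
- a map $\sigma(\cdot,z)\colon I\to I$ with the required dependence on $k$;
- for every $(k,x)$, the partial sum over observations up to $z$ in (1).

Edges check the conditions between consecutive observations and the update of the partial sums. Paths that start from a vertex with correct first terms and cross all layers correspond exactly to prescriptions. The last vertex of such a path determines the backup.

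Partial sums are multiples of $\eta/|Z|$ in $[0,\ell]$. A layer thus has at most $K_nQ^Q(g|Z|)^{dQ}=(|M|Q/\epsilon)^{O(dQ)}$ vertices. Graph search finds $\Lambda_\tau$, with one prescription per table, within the stated time.

For the space bound, note that a prescription has length polynomial in $|M|$, $Q$ and $1/\epsilon$. To test whether $\Gamma\in\Lambda_\tau$, enumerate prescriptions, check (1), and test the successor tables recursively, reusing space. The recursion has depth $\ell$. Enumerating $\Gamma$ and $k$ then gives $L$. ∎

**Theorem 1.** For fixed $n$, $d$ and $\ell$, we have $K_1=O(\epsilon^{-(d-1)/2})$ and $\log g=O(\log(1/\epsilon))$. So $K_2=2^{O(E_\epsilon)}$, and by induction $K_i\le\exp_{i-1}(O(E_\epsilon))$. It follows that
$$Q\log(Q/\epsilon)\le\exp_{n-2}(O(E_\epsilon)),\qquad QK_n\le\exp_{n-1}(O(E_\epsilon)).$$
The time in Lemma 4 is at most $|M|^{O(Q\log(Q/\epsilon))}$. Lemmas 2 and 3 give the rest. ∎

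### A.4. Proof of Remark 1

Take a graph whose largest cut contains a fraction $\chi$ of the edges. States and actions are bits, $b_0$ is uniform, and the reward is 1 if $u^1\oplus u^2=x$. The transition draws a uniform ordered edge $(i,j)$ and a uniform new state. Agent 1 observes $i$. Agent 2 observes $i$ if the new state is 0, and $j$ otherwise.

The first step earns $1/2$. If the agents use rules $f$ and $f'$ at the second step, it earns
$$\tfrac12P(f(i)=f'(i))+\tfrac12P(f(i)\ne f'(j))\le\tfrac12+\tfrac12P(f(i)\ne f(j)),$$
because $i$ and $j$ have the same law. Equality holds for $f'=f$. Hence $v^*=1+\chi/2$. Approximating $\chi$ within a small constant is NP-hard (Håstad, 2001). ∎

## B. Proofs for Section 4

### B.1. Proof of Lemma 5

(a) Let $m\doteq\lceil N^{1/(d-1)}\rceil$. Choose $N$ distinct beliefs $\phi_j$ whose first $d-1$ coordinates lie in $\{0,\frac1{dm},\dots,\frac{m-1}{dm}\}$. With $e_x$ the $x$th unit vector, let $f_j(x)\doteq1-\frac12\|e_x-\phi_j\|^2\in[0,1]$. For $j\ne k$,
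$$\langle\phi_j,f_j\rangle-\langle\phi_j,f_k\rangle=\tfrac12\|\phi_j-\phi_k\|^2\ge\frac1{2d^2m^2}.$$

(b) Let $m\doteq\lceil8\ln N\rceil$. Scan $\{0,1\}^m$, keeping each word at Hamming distance more than $m/4$ from all words kept so far. By Hoeffding's inequality, a ball of radius $m/4$ contains at most a fraction $e^{-m/8}\le1/N$ of the cube. At least $N$ words are therefore kept. View each word as an $m$-element subset of $[m]\times\{0,1\}$. Let $\phi_j$ be uniform on the $j$th subset, and let $f_j$ be its indicator. Then $\langle\phi_j,f_j\rangle=1$, and $\langle\phi_j,f_k\rangle\le3/4$ for $j\ne k$. ∎

### B.2. Proofs of Lemmas 6 and 7 and Corollary 1

**Lemma 6.** Use the states start, end, and $(\tau,x)$ for $1\le\tau<\ell$. In $(\tau,x)$, use the rewards and transitions of $x$ and advance the counter. In start, use their averages under $b_0$. The last step leads to end, which is absorbing, earns nothing and emits a fixed observation.

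Add a new best-informed agent, who has a single action and observes $z$ together with the new state. The first joint action does not depend on $x_0$, so the averaging preserves the value of every joint policy. ∎

**Lemma 7.** Let $G$ be the transparent model, with states $s$, reward $r$ and kernel $p$. Put $h(s)\doteq\langle\phi_s,f_s\rangle$, where the code is indexed by the states so that $h$ is smallest at end.

The new model $M$ has state set $[d]$ and initial law $\phi_{\rm start}$. Observations are those of $G$. An action of agent 1 is an action of $G$ together with a *report* $\hat s$, which is a state of $G$. The other agents keep their actions.

On report $\hat s$ and joint action $u$, the model draws $(s',z)$ with probability $p^{u,z}_{\hat s,s'}$. It emits $z$ and draws its next state from $\phi_{s'}$. The reward in state $x$ is
$$\frac13\Big(f_{\hat s}(x)+1-\sum_{s',z}p^{u,z}_{\hat s,s'}h(s')+\frac\delta\ell\,r(\hat s,u)\Big)\in[0,1].$$

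Fix a joint policy $\pi'$ of $M$. Let $s_0\doteq$ start, and let $s_1,\dots,s_\ell$ be the successive draws of $s'$. Given $s_{0:\tau}$ and $z_{1:\tau}$, the report $\hat s_\tau$ is determined and $x_\tau$ has law $\phi_{s_\tau}$. Hence $E f_{\hat s_\tau}(x_\tau)=E[h(s_\tau)-D_\tau]$, where
$$D_\tau\doteq\langle\phi_{s_\tau},f_{s_\tau}-f_{\hat s_\tau}\rangle.$$
This loss is zero if $\hat s_\tau=s_\tau$ and at least $\delta$ otherwise. The terms in $h$ telescope, so
$$3v(\pi')=\ell+h({\rm start})-E\,h(s_\ell)-E\sum_\tau D_\tau+\frac\delta\ell\,E\sum_\tau r(\hat s_\tau,u_\tau).\tag{5}$$

Let $\pi$ be the joint policy of $G$ obtained by dropping the reports, and let $F$ be the event that some report is false. A trajectory $(s_{0:\ell},z_{1:\ell})$ outside $F$ has the same probability and the same sum of $r$ in $G$ under $\pi$. Since $0\le r\le1$,
$$E\sum_\tau r(\hat s_\tau,u_\tau)\le v(\pi)+\ell P(F).$$
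Also $E\sum_\tau D_\tau\ge\delta P(F)$ and $h(s_\ell)\ge h({\rm end})$. Substituting into (5), the terms in $P(F)$ cancel:
$$v(\pi')\le\frac{\ell+h({\rm start})-h({\rm end})}3+\frac\delta{3\ell}\,v(\pi).$$

Conversely, by transparency, any joint policy of $G$ can be played in $M$ with true reports. Then every $D_\tau$ is zero and $s_\ell=$ end, so equality holds. ∎

**Corollary 1.** Apply Lemma 7 with code (b), then Lemma 6. The result is transparent, has one more agent and $O(\log N)$ states, and encodes the original with slope $1/(12\ell)$. After $n-2$ such rounds there are $n$ agents and $O(\log^{(n-2)}N)$ states. Finish by applying Lemma 7 with code (a). A constant number of polynomial-time constructions have been composed. ∎

### B.3. Proof of Theorem 2

Both parts apply Corollary 1 to a transparent two-agent model. In each, agent 1 sees the new state and agent 2's observation. Unspecified observations are blank and unspecified rewards are zero. After three steps the model stays in end.

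**(a)** Let $J$ be a large integer.

- At step 0, the model draws a word $w\in\{0,1\}^J$ and a position $j\in[J]$, independently and uniformly. It enters state $(1,j,w_j)$ and shows $w$ to agent 2.
- At step 1, it enters $(2,j,w_j)$ and shows $j$ to agent 2.
- At step 2, agent 2 plays a bit, and the reward is 1 if that bit equals $w_j$.

This model has $4J+2$ states and optimal value 1.

Suppose agent 2 uses a controller of width $R$. Each node at time 1 determines the word formed by its answers to $j=1,\dots,J$. By Hoeffding's inequality and a union bound, $w$ agrees with one of these words in at least $3J/4$ positions with probability at most $Re^{-J/8}$. The value is thus at most $\frac34+\frac14Re^{-J/8}$. Reaching $7/8$ requires $R\ge\frac12e^{J/8}$.

Corollary 1 encodes this model with slope $\lambda\ge c_1(\log^{(n-2)}(4J+2))^{-2/(d-1)}$, for a constant $c_1>0$. Choose
$$J\doteq\Big\lfloor\tfrac15\exp_{n-2}\big((c_1/(8\epsilon))^{(d-1)/2}\big)\Big\rfloor.$$
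For small $\epsilon$ this gives $\lambda\ge8\epsilon$. By Definition 8, the last agent's part of any $\epsilon$-optimal joint policy also belongs to a joint policy of value at least $7/8$ in the original model. Its width is therefore at least $\frac12e^{J/8}$. This is at least $\exp_{n-1}(c\,\epsilon^{-(d-1)/2})$ for a suitable $c>0$.

**(b)** We use the quasi-linear PCP theorem (Dinur, 2007). There are a constant $\kappa>0$ and a polynomial-time map from 3CNF formulas with $m$ clauses to 3CNF formulas with $J\le m\operatorname{polylog}m$ clauses, with two properties. Satisfiable formulas stay satisfiable. In the image of an unsatisfiable formula, every assignment violates at least a fraction $\kappa$ of the clauses. By duplicating the formula we may assume $J\ge m$.

From the image formula, build the following model.

- At step 0, the model enters a uniformly drawn clause.
- At step 1, agent 1 selects a satisfying assignment of that clause. The model draws a uniform variable of the clause, stores it with its selected value, and shows the variable to agent 2.
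- At step 2, agent 2 plays a bit, and the reward is 1 if it equals the stored value.

A satisfiable formula gives value 1. In general, agent 2's policy defines a truth assignment. On a clause that this assignment violates, the team loses with probability at least $1/3$. An unsatisfiable input thus gives value at most $1-\kappa/3$.

The model has $N=\Theta(J)$ states. Encode it by Corollary 1, and take $1/\epsilon\doteq\lceil6/(\lambda\kappa)\rceil$. Solving APPROX then decides satisfiability. We have $|M|=N^{O(1)}$ and
$$\epsilon^{-a}=O\big((\log^{(n-2)}N)^{a'}\big),\qquad a'\doteq\frac{2a}{d-1}<1.$$
So $\exp_{n-2}(\epsilon^{-a})$ is $O(N^{a'})$ if $n=2$. If $n\ge3$, it is at most $\sqrt N$ for large $N$. In both cases, an algorithm with the stated running time would decide 3SAT in time $2^{N^{1-\Omega(1)}}=2^{o(m)}$. ∎

## C. Proofs for Section 5

For an equation game, let $W\doteq2+\sum_{t=0}^T|w_t|$ and $A_t\doteq\sum_{s=1}^{t-1}w_sy_s-w_0$. Then $|A_t|\le W$, and the team wins exactly when $A_{T+1}=0$.

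When a model *plays round $t$*, each agent supplies a bit. The outcome $y$ is one of these bits or a fresh coin, as the schedule dictates. Agent 1 observes $y$ and whether the round is public. Agent 2 observes $y$ if the round is public, and a blank otherwise. This respects Assumption 1. For a solo game, agent 2 is omitted.

### C.1. Proof of Lemma 8

*From circuits to one equation.* We may first allow the winning condition to be any polynomial-size circuit of NAND gates applied to the bits. To see this, append private moves in which agent 1 supplies, for each gate, an output bit $c$ and a slack bit $s$. If the gate has inputs $a$ and $b$, impose
$$a+b+2c-s-2=0.$$
This has a solution $s\in\{0,1\}$ exactly when $c=\mathrm{NAND}(a,b)$. Also impose that the circuit's output equals 1. Agent 1 sees all bits, so it can satisfy these equations exactly when the circuit accepts.

The residuals $e_j$ of the equations are integers with $|e_j|\le3$. Hence $\sum_j4^je_j=0$ holds only if all of them vanish: otherwise the first nonzero residual would be divisible by 4. This single equation is the new winning condition.

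*Solo games.* Every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $1/4$ (Shamir, 1992). Let agent 1 be the prover, and let the circuit be the verifier's final test.

*Two agents.* Every language in NEXP has a probabilistic polynomial-time oracle verifier with the following properties (Babai et al., 1991). On a yes-instance, some oracle makes it accept with probability 1. On a no-instance, every oracle makes it accept with probability at most $1/2$. By padding, assume it makes exactly $k$ queries, all of the same length, where $k$ is a power of two. Consider this game:

1. Private coin rounds draw the verifier's random string.
2. Agent 1 privately writes answers $a_1,\dots,a_k$.
3. Private coin rounds draw $j\in[k]$.
4. Agent 1 publicly writes a query.
5. Agent 2 writes a bit.

The team wins if the verifier accepts with the written answers, the public query is the $j$th query of that run, and agent 2's bit equals $a_j$. On a yes-instance, both agents follow the good oracle and always win.

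On a no-instance, fix deterministic strategies. Agent 2 sees only the query, so its strategy is an oracle. With probability at least $1/2$, the verifier rejects this oracle on the random string drawn. In that event, either the written answers also lead to rejection, or one of them differs from the oracle's answer to the corresponding query. The answers are fixed before $j$ is drawn, so such a position is selected with probability at least $1/k$. The team then loses whichever query agent 1 writes. It therefore wins with probability at most $1-1/(2k)$.

Repeat the game $4k$ times in sequence, and require all repetitions to be won. Conditioned on all earlier bits, the agents again use deterministic strategies of the single game. The winning probability is thus at most $(1-1/(2k))^{4k}\le e^{-2}<1/4$. ∎

### C.2. Proof of Lemma 9

The initial state contains a prime $P$, drawn uniformly from the first $4\lceil\log_2W\rceil$ primes. These primes have polynomial magnitude. Before round $t$ the state is $(t,P,A_t\bmod P)$. The model plays round $t$ and updates the residue. A final step earns 1 if $A_{T+1}\equiv0\pmod P$, and all other rewards are zero.

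Joint policies correspond to strategies of the game, and the bits are independent of $P$. A win always earns 1. After a loss, $A_{T+1}$ is a nonzero integer with at most $\log_2W$ prime factors. It then earns 1 with probability at most $1/4$. ∎

### C.3. Proof of Lemma 10

*Parameters.* Number the steps $1,\dots,T$, and set
$$\nu\doteq\frac1{4T},\qquad B\doteq\frac{2^{T+5}TW}{\nu^2},\qquad\xi\doteq\frac1{4BW^2},\qquad\lambda\doteq\frac\xi B.$$
These numbers have polynomial bit length and satisfy
$$\xi W\le\frac\nu2,\qquad\xi^2W^2=\frac\lambda4,\qquad\lambda\le\frac{\nu^2}8,\qquad\lambda T\,\frac{2^{T+2}W}\xi=\frac{\nu^2}8.\tag{6}$$
For $1\le k\le T+1$, let $\theta_k\doteq(T+1-k)\nu$ and $\xi_k\doteq2^{-k}\xi$. For $k\le T$ and a bit $y$, let
$$c(k,y)\doteq2\theta_{k+1}-\theta_k+\xi_kw_ky\in[-1,1].$$

*Dynamics.* The states are $-1$ and $+1$, and the initial state has mean $\mu_1\doteq\theta_1+\xi_1A_1$. Along with its bit, agent 1 reports a round number $k\in[T]$. The model plays round $k$, with outcome $y$. With probability $1/2$ it keeps its state. Otherwise it draws a new state with mean $c(k,y)$.

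Fix a joint policy, and let $k_t$ and $y_t$ be the report and outcome at step $t$. Given the earlier observations, $y_t$ is independent of the current state. The conditional mean $\mu_t$ of the state, given the observations before step $t$, therefore satisfies
$$\mu_{t+1}=\tfrac12\big(\mu_t+c(k_t,y_t)\big).$$
Call the report at step $t$ *true* if $k_t=t$. If all reports before step $t$ are true, induction gives
$$\mu_t=\theta_t+\xi_tA_t.\tag{7}$$

*Rewards.* Define
$$\rho_1(\mu,k,y)\doteq-(\mu-\theta_k)^2+\frac43\Big(\mu^2-\frac{(\mu+c(k,y))^2}4\Big),$$
$$\rho_2(\mu,k,y)\doteq-2w_ky\,\frac{\mu-\theta_k}{\xi_k}-(w_ky)^2.$$
Both are affine in $\mu$, because the quadratic terms of $\rho_1$ cancel. The reward in state $x$ is $(\rho_1+\lambda\rho_2)(x,k,y)$, averaged over $y$ in coin rounds. By affinity, the value of the policy is the expectation of
$$S\doteq\sum_{t=1}^T(\rho_1+\lambda\rho_2)(\mu_t,k_t,y_t).$$
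On every trajectory,
$$\sum_{t=1}^T\rho_1(\mu_t,k_t,y_t)=\frac43\big(\mu_1^2-\mu_{T+1}^2\big)-\sum_{t=1}^T(\mu_t-\theta_{k_t})^2.\tag{8}$$
If all reports are true, (7) gives $\rho_2(\mu_t,t,y_t)=A_t^2-A_{t+1}^2$. These terms sum to $w_0^2-A_{T+1}^2$.

*Three cases.* Put $C\doteq\frac43\mu_1^2+\lambda w_0^2$.

1. All reports are true and the team wins. Then $\mu_{T+1}=0$, so $S=C-\sum_t\xi_t^2A_t^2$. By (6), this lies in $[C-\lambda/4,C]$.
2. All reports are true and the team loses. Then $A_{T+1}^2\ge1$, so $S\le C-\lambda$.
3. Some report is false. At the first one, (6) and (7) give $|\mu_t-\theta_{k_t}|\ge\nu-\xi W\ge\nu/2$. So (8) is at most $\frac43\mu_1^2-\nu^2/4$. Every value of $\rho_2$ is at most $2^{T+2}W/\xi$. By (6), $S\le\frac43\mu_1^2-\nu^2/8\le C-\lambda$.

If $\omega=1$, a winning strategy with true reports gives $v^*\ge C-\lambda/4$.

For an arbitrary joint policy, dropping the reports gives strategies of the equation game. Each trajectory of case 1 is a win with the same probability under those strategies. Case 1 thus has probability at most $\omega$, and $v^*\le C-\lambda(1-\omega)$. If $\omega\le1/4$, this is at most $C-3\lambda/4$.

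Take $V\doteq C-\lambda/2$. Finally, apply an increasing affine map that sends all rewards into $[0,1]$, and transform $V$ accordingly. ∎

### C.4. Proof of Theorem 3

*Upper bounds.* A joint policy can be guessed and evaluated exactly in exponential time, so all entries are in NEXP. For $n=1$, depth-first evaluation of the history tree uses polynomial space.

For $n=1$ and fixed $d$, optimal value functions are $\ell$-Lipschitz in the $L_1$ norm. Run value iteration, rounding every updated belief to a grid point within $L_1$ distance $\epsilon/(2\ell^2)$. The grid has polynomial size and the total error is at most $\epsilon/2$. This solves APPROX in polynomial time.

For $n=2$ and fixed $d$, the number $Q=K_1$ is polynomial in $\ell$ and $1/\epsilon$. By Lemmas 2–4, a number $L\in[v^*-\epsilon,v^*]$ can be computed in polynomial space. Testing whether $L\ge V-\epsilon$ solves APPROX.

*Lower bounds.* Hardness is preserved by adding unreachable states, or last agents with one action and one observation. It suffices to treat the smallest $n$ and $d$ in each case.

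Lemmas 8 and 10 give the entries for EXACT. Lemmas 8 and 9 give the entries for APPROX with unrestricted $d$, with the gap between 1 and $1/2$.

For fixed $d$, take the model of Lemma 9. Apply Lemma 6, then Lemma 7 with code (a) and $d=2$. The result has two states and one more agent. It encodes the model with a slope $\lambda$ whose inverse is polynomially bounded. The two cases differ in value by at least $\lambda/2$, so we may take $1/\epsilon\doteq\lceil3/\lambda\rceil$. Solo games then give PSPACE-hardness for two agents, and general equation games give NEXP-hardness for three. ∎
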